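\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Inversion of the Approximate Discrete Radon Transform by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem in [Rim, \emph{Appl.\ Math.\ Lett.}, 102,
106159] that a $2^n\times 2^n$ image with $N$ pixels can be recovered exactly
from one quadrant of its approximate discrete Radon transform in
$\cO(N\log N)$ operations. The proof solves each defining equation of the
transform for one of its two summands, and uses at most $N\log_2 N$
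subtractions.
\end{abstract}

\section{Introduction}

The Radon transform of a function on the plane records its integrals over
straight lines. The approximate discrete Radon transform (ADRT) of Brady
\cite{brady} and of G\"otz and Druckm\"uller \cite{GD96} is an analogue for
images of size $2^n\times2^n$. It sums pixel values over \emph{digital lines},
each made of two digital lines of half the length, and it takes $\cO(N\log N)$
operations for $N=4^n$ pixels. Press \cite{press} inverted it iteratively. Rim
\cite{rim} then proved that one quadrant of the data determines the image
exactly, again in $\cO(N\log N)$ operations.

We will prove Rim's theorem by direct substitution. The idea is visible for
the image $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$, whose
line sums, read from the top down, are
\[
   a,\qquad a+b,\qquad b+c,\qquad c+d,\qquad d.
\]
Each of the first four contains just one new unknown. The same happens at
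every scale, with half-lines in place of pixels.

The proof in \cite{rim}, reviewed in \cite[\S2.2]{range}, passes from the
transform of a strip to the transforms of its two halves, and we keep this
outline. There the passage has three steps. Two elimination identities give the
vertical differences of the unknowns, a telescoping sum restores the unknowns,
and a two-sided support bound makes the sums finite and controls their cost.
The Fourier form in \cite[\S3.2]{oblique} expresses the same elimination as
the inverse of a $2\times2$ matrix. Our proof has no differences, no
elimination and no telescoping sum. In place of the support bound it uses only
that a line starting above the image misses it. It needs asymptotically half
as many arithmetic operations (Remark~\ref{rem:cost}), and it does not rely on
addition being associative or commutative (Corollary~\ref{cor}).

The triangular structure behind the argument has been noticed before. Li, Ren
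and Rim remark that their one-sided sum agrees with a back-substitution
\cite[\S2.2]{range}. The closest work is that of Li, Otness, Ren and Rim
\cite{spectral}, for which we follow the account in \cite{oblique}. They
permute the single-quadrant levels into block form with bidiagonal
convolutions, decompose these by sine transforms, and obtain an inverse of the
full ADRT of cost $\cO(N\log^2N)$. Recovering two sequences from two shifted
sums by alternating subtraction is known in wireless communication as ZigZag
decoding \cite{zigzag}, and solving line sums that have one unknown term is a
standard way to invert the Mojette transform \cite{mojette}. We claim only the
resulting simplification: run from the top down on the defining equations,
substitution proves the whole theorem, cost included. No result from these
works is used below.

\section{Main Result}

As in \cite{rim}, the side length is a power of two, and arithmetic on real
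numbers is exact and has unit cost.

\begin{theorem}\label{thm}
A real $2^n\times2^n$ image with $N=4^n$ pixels can be recovered exactly from
its single-quadrant ADRT in $\cO(N\log N)$ operations. The only arithmetic
performed on the data is at most $N\log_2N$ subtractions.
\end{theorem}

Put $K=2^n$, and let $A(i,j)$ be the pixel in row $i$ and column $j$, where
$0\le i,j<K$ and rows are counted upward. Set $A(i,j)=0$ for all other
$i\in\ZZ$. The definitions below are those of \cite{rim}, with indices
starting at zero as in \cite[\S2]{range}.

\begin{definition}[Section]
For $w=1,2,4,\dots,K$, cut $A$ into $K/w$ strips of $w$ consecutive columns.
These are the \emph{sections of width $w$}. The columns of each section are
numbered $0,\dots,w-1$.
\end{definition}

\begin{definition}[Digital line]
The \emph{digital line} $D_w(h,s)$ of width $w$, height $h\in\ZZ$ and slope
$s\in\{0,\dots,w-1\}$ is given by $D_1(h,0):=\{(h,0)\}$ and
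\begin{equation}\label{eq:line}
   D_{2w}(h,2t+\varepsilon):=D_w(h,t)\cup
   \bigl(D_w(h+t+\varepsilon,t)+(0,w)\bigr)
\end{equation}
for $0\le t<w$ and $\varepsilon\in\{0,1\}$.
\end{definition}

Since $t+\varepsilon\ge0$, induction on the width shows that $D_w(h,s)$ has no
point below row $h$. So a line of height $h\ge K$ misses the image.

\begin{definition}[Single-quadrant ADRT]
For a section $B$ of width $w$, let
\[
   R_B(h,s):=\sum_{(i,j)\in D_w(h,s)}B(i,j).
\]
The \emph{single-quadrant ADRT} of the image is $R_A$. The \emph{table} of $B$
consists of the values $R_B(h,s)$ with $-w<h<K$ and $0\le s<w$.
\end{definition}

Let $B$ be a section of width $2w$, with left half $P$ and right half $Q$. The
first set in the union \eqref{eq:line} lies in the columns of $P$ and the
second in those of $Q$. This gives the usual recursion for the ADRT,
\begin{equation}\label{eq:rec}
   R_B(h,2t+\varepsilon)=R_P(h,t)+R_Q(h+t+\varepsilon,t).
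\end{equation}
We solve these equations one at a time, in the order shown in
Figure~\ref{fig}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={font=\small}]
\node (q0) at (7.5,3)   {$R_Q(K+t,t)=0$};
\node (p1) at (0,1.5)   {$R_P(K-1,t)$};
\node (q1) at (7.5,1.5) {$R_Q(K+t-1,t)$};
\node (p2) at (0,0)     {$R_P(K-2,t)$};
\node (q2) at (7.5,0)   {$R_Q(K+t-2,t)$};
\draw[->,thick] (q0) -- (p1)
   node[midway,sloped,above] {$R_B(K-1,2t+1)$};
\draw[->,thick,blue] (p1) -- (q1)
   node[pos=0.7,above] {$R_B(K-1,2t)$};
\draw[->,thick] (q1) -- (p2)
   node[pos=0.6,sloped,above] {$R_B(K-2,2t+1)$};
\draw[->,thick,blue] (p2) -- (q2)
   node[pos=0.7,above] {$R_B(K-2,2t)$};
\draw[->,thick,dashed] (q2) -- (4,-0.7);
\end{tikzpicture}
\caption{The equations \eqref{eq:rec} for one value of $t$. The known number
on each arrow is the sum of the numbers at its two ends.}
\label{fig}
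\end{figure}

\begin{lemma}\label{lem}
The tables of $P$ and $Q$ can be computed from the table of $B$ with one
subtraction for each entry of the latter.
\end{lemma}

\begin{proof}
Fix $t$ with $0\le t<w$. For $h=K-1,K-2,\dots,1-2w$ in turn, evaluate
\begin{equation}\label{eq:inv}
\begin{aligned}
   R_P(h,t)   &= R_B(h,2t+1)-R_Q(h+t+1,t),\\
   R_Q(h+t,t) &= R_B(h,2t)-R_P(h,t).
\end{aligned}
\end{equation}
These are the two cases of \eqref{eq:rec}. The first number subtracted is
$R_Q(K+t,t)$, which is zero because its line misses the image. Every later one
is the result of the preceding subtraction. Since $0\le t<w$, both $h$ and
$h+t$ pass through all of $K-1,\dots,1-w$. So as $t$ varies we obtain both
tables, having used each entry of the table of $B$ once.
\end{proof}

It remains to repeat this step.

\begin{proof}[Proof of Theorem~\ref{thm}]
The table of $A$ is part of the data, and the table of a section of width $1$
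is that column of the image. Apply Lemma~\ref{lem} to all sections of width
$K$, then $K/2$, and so on down to $2$. In each of these $n$ rounds, the
tables being read have $K$ slopes altogether and fewer than $2K$ heights for
each slope. The number of subtractions is therefore at most
$2K^2n=N\log_2N$, and each needs $\cO(1)$ index operations and memory accesses.
\end{proof}

\begin{remark}\label{rem:cost}
The exact number of subtractions is
\[
   \sum_{m=1}^nK(K+2^m-1)<\tfrac12N\log_2N+2N.
\]
The corresponding sum in \cite{rim} is
$\sum_{m=1}^nK(2K+2^m+1)=N\log_2N+\cO(N)$.
\end{remark}

Press \cite{press} also considered combining pixels by operations other than
addition. The same proof covers every binary operation with $0\oplus0=0$ for
which inversion from one quadrant is possible at all.

\begin{corollary}\label{cor}
Let $n\ge1$, and let the pixels take values in a set with a binary operation
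$\oplus$ and an element $0$ such that $0\oplus0=0$. Define $R_B(h,0):=B(h,0)$
for sections of width $1$, and use \eqref{eq:rec} with $\oplus$ in place of $+$
for wider sections. Then $A\mapsto R_A$ is injective if and only if $\oplus$ is
cancellative on both sides. In that case $A$ is recovered by solving at most
$N\log_2N$ equations of the form $x\oplus b=c$ or $b\oplus x=c$.
\end{corollary}

\begin{proof}
By induction on the width, $R_B(h,s)=0$ for $h\ge K$. If $\oplus$ is
cancellative, the proof above applies unchanged, since each step of
\eqref{eq:inv} finds one operand from the other operand and the result.

Conversely, suppose that $a\oplus b=a'\oplus b$ with $a\ne a'$. Fill the image
with $b$, except that $A(0,0)$ is either $a$ or $a'$. At width $2$ this pixel
occurs only in $A(0,0)\oplus A(0,1)$ and $A(0,0)\oplus A(1,1)$. The two images
thus have the same transforms at width $2$, and hence at width $K$. If instead
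$b\oplus a=b\oplus a'$, vary $A(1,1)$, which occurs only in
$A(1,0)\oplus A(1,1)$ and $A(0,0)\oplus A(1,1)$.
\end{proof}

\section{Conclusion}

Taken from wide sections to narrow ones and from the top of the image down, the
equations that define the single-quadrant ADRT each contain one new unknown.
This one fact gives both the exact inverse and its $\cO(N\log N)$ cost. The
statement concerns exact data and exact arithmetic. The single-quadrant problem
remains ill-conditioned, and for inverses designed for noisy data we refer to
\cite{press,oblique}.

\end{document}
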